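# A sharp threshold for the settling time of CDMA parallel interference cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many stages the hard-decision parallel interference canceller (PIC) performs before its decisions repeat, in a synchronous $K$-user CDMA channel with random binary spreading. We take $E_b/N_0=(a+o(1))\ln K$ and any load $\beta<1$ at which noiseless generating functional analysis (GFA) predicts a vanishing bit error rate. This includes every $\beta\le1/20$. The answer changes abruptly at $a=1/2$, which is 3 dB below the single-user limit for error-free detection. For $a>1/2$, with probability tending to one, the PIC stops at the maximum-likelihood decision after $\log^*K+O(1)$ stages, and no sooner. For $0<a<1/2$, it reaches neither a fixed point nor a cycle during the first $c\ln K$ stages. The equations of GFA are the same on both sides of the transition.

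## I. Introduction

A multistage receiver for code-division multiple access (CDMA) subtracts an estimate of the interference, makes new decisions, and repeats. Its delay is proportional to the number of stages. The simplest such receiver is the hard-decision PIC of Varanasi and Aazhang [1]. By a theorem of Goles and Olivos [2], it ends in a fixed point or a two-cycle.

Tanaka and Okada studied its dynamics by density evolution [3]. Mimura and Okada included the Onsager reaction by means of GFA [4,5], and distinguished loads at which the dynamics converge from loads at which they oscillate. These theories fix the number of stages and let $K\to\infty$. They therefore cannot tell when the last user stops changing its decision.

Finite-size results exist for related algorithms. Komlós and Paturi proved convergence in $O(\ln\ln K)$ steps for a lightly loaded Hopfield network of $K$ neurons [6]. Worst-case estimates of that kind give the same order here, through (5) below. Papailiopoulos reached the error-free threshold in polynomial time for square Gaussian channels [7], a load that we do not treat. Hajek, Wu and Xu found an iterated-logarithm iteration count for belief propagation on locally tree-like graphs [8]. The PIC, in contrast, reuses a dense binary matrix, is discontinuous, and leaves its Onsager reaction uncancelled.

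In this paper we locate the signal-to-noise ratio at which the PIC ceases to settle quickly. We assume that $\beta<1$ and that the noiseless GFA error rate tends to zero. When $E_b/N_0\sim a\ln K$, the settling time is $\log^*K+O(1)$ for $a>1/2$ and at least $c\ln K$ for $0<a<1/2$. Here $\log^*K$ is the number of logarithms needed to bring $K$ down to at most 1.

The main observation is that users with the same decision history can exchange chips without affecting anybody else. This combines the clamped trajectories of the dynamic cavity method [9] with the switching method of random combinatorics [10].

## II. System model

The received signal is $y=Ab+\sigma_0n$. Here $A_{\mu k}=s_k^\mu/\sqrt N$, the chips $s_k^\mu$ are independent uniform signs, and $n$ is standard Gaussian. With $E_b/N_0=1/(2\sigma_0^2)$, we assume
$$K/N\to\beta\in(0,1),\qquad \frac{E_b/N_0}{\ln K}\to a\in(0,\infty]. \tag{1}$$
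The noiseless channel is included in $a=\infty$.

Put $J=A^\top A-I$, which has zero diagonal. The PIC is
$$\hat b(t+1)=\operatorname{sgn}u(t),\qquad u(t)=A^\top y-J\hat b(t),\qquad \hat b(-1)=0 .$$
Its *settling time* is
$$T=\min\{t\ge0:\ \hat b(t+1)\in\{\hat b(0),\dots,\hat b(t)\}\}.$$

By symmetry we take $b=\mathbf 1$. No argument depends on how ties are broken. Define
$$e(t)=\mathbf 1-\hat b(t),\qquad r(t)=Ae(t),\qquad \xi=\sigma_0A^\top n .$$
The local field is then
$$u_k(t)=1+\xi_k+(Je(t))_k=1-e_k(t)+N^{-1/2}\langle s_k,\,r(t)+\sigma_0n\rangle. \tag{2}$$

Let $E_t$ be the set of users in error at stage $t$, with $E_{-1}$ the set of all users, and let $\epsilon_t=|E_t|/K$. The *history* of user $k$ through $t$ is the 0–1 vector $(1_{E_s}(k))_{s=-1}^t$. A *class* is the set of users with a given history.

We write w.h.p. for "with probability tending to one". Positive constants $c,C$ may depend on $\beta$ and $a$ and may change from line to line. The standard Gaussian density and tail are $\varphi$ and $Q$. Put $\nu=K^{-\min(a,1)/10}$. The following estimates hold w.h.p.

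* **(E1)** The extreme eigenvalues of $A^\top A$ are $(1\pm\sqrt\beta)^2+o(1)$ [11].
* **(E2)** For every set $U$ of $xK$ users, $\|J_{UU}\|\le C\sqrt{x\ln(3/x)}\le Cx^{2/5}$ [12]. In particular, $|J_{kk'}|\le C\sqrt{\ln K/K}$.
* **(E3)** $\|Ax\|_1\ge c\sqrt N\|x\|$ for all $x$ [13]. By duality, every $\psi\in\mathbb R^K$ equals $A^\top w$ for some $w$ with $\|w\|_\infty\le C\|\psi\|/\sqrt N$.
* **(E4)** $\|n\|^2\sim N$, $\|n\|_\infty\le2\sqrt{\ln N}$ and $\sum_k(A^\top n)_k^4\le CK$. At most $\nu^2K$ users have $|\xi_k|\ge1/2$. These are elementary moment bounds.

For each fixed $\theta>0$, (E2) implies, for every set $E$ of $\epsilon K$ users,
$$\#\{k:|2(J1_E)_k|\ge\theta\}\le C_\theta\,\epsilon^{9/5}K. \tag{3}$$
Indeed, any set $B$ of such users with $|B|\le|E|$ satisfies
$$\theta^2|B|\le4\|J_{B\cup E,B\cup E}\|^2|E|\le C\epsilon^{4/5}|E|. \tag{4}$$
For small $\epsilon$ this excludes $|B|=|E|$ and gives (3). For other $\epsilon$, (3) is trivial. Consequently
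$$\epsilon_{t+1}\le C\epsilon_t^{9/5}+\nu^2 . \tag{5}$$

## III. Generating functional analysis

### A. Effective process

Since $\sigma_0\to0$, the relevant equations of [4] are the noiseless ones. We write them as
$$u_t=1+v_t-\sum_{s<t}\Gamma_{ts}e_s,\qquad e_{t+1}=1-\operatorname{sgn}u_t,\qquad e_{-1}=1. \tag{6}$$
Here $v$ is centred Gaussian with covariance $R$, and
$$\Gamma=I-(I+\beta G)^{-1},\qquad R=(I-\Gamma)D(I-\Gamma)^\top,\qquad D_{st}=\beta\,\mathbb E\,e_se_t .$$
The response matrix $G$ is strictly lower triangular, with $G_{ts}=-\mathbb E[e_t(R^{-1}v)_s]$, where $R$ and $v$ are restricted to stages before $t$. Thus $G_{ts}$ is the derivative of $-\mathbb Ee_t$ under a shift of $v_s$. We have placed the transposes so that the recursion is causal. By Cramer's rule, the signal term $\hat k(t)$ of [4] is $1-\sum_s\Gamma_{ts}$.

Each history through $t$ corresponds to a translated orthant in $(v_s)_{s<t}$. If $R$ is nonsingular through $t-1$, all these histories have positive probability. Then $e_{-1},\dots,e_t$ are linearly independent, and $R$ is nonsingular through $t$. The process is therefore well defined. Put $p_t=\mathbb P(e_t\neq0)$.

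**Proposition 1.** *Assume (1) and fix $t$. The empirical law of $(u_k(s))_{s\le t}$ converges in probability to the law of $(u_s)_{s\le t}$. For $s,s'\le t$, also $\langle r(s),r(s')\rangle/N\to R_{ss'}$ and $\langle n,r(s)\rangle/N\to0$ in probability.*

This follows from known state evolution; see the Appendix.

Call $\beta<1$ **convergent** if $p_t\to0$. In the noiseless system, an error at stage $t+1$ requires $|(Je(t))_k|\ge1$. Hence (E1) gives $p_{t+1}\le4(\beta+2\sqrt\beta)^2p_t$, and every $\beta\le1/20$ is convergent. From now on, $\beta$ is convergent.

### B. Late stages

**Proposition 2.**

1. *$\ln p_{t+1}\sim-1/(8\beta p_t)$ as $t\to\infty$.*
2. *Every unit sequence, indexed by the stages $s\ge-1$, is an integer combination of infinite histories that have positive probability.*
3. *With positive probability, $|u_s-1|<1/2$ for all $s$.*

*Proof.* Passing to the limit in (5), (E2) and (E1) gives, for large $t$ and all finite sums,
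$$p_{t+1}\le p_t^{3/2},\qquad R_{tt}\sim4\beta p_t,\qquad \Big\|\sum x_sv_s\Big\|_{L^2}\asymp\Big\|\sum x_se_s\Big\|_{L^2}. \tag{7}$$
In particular $C^t=p_t^{-o(1)}$, and almost surely there are only finitely many errors.

Put $z_s=v_s/\sqrt{R_{ss}}$. For $s<s'$, the cosine between $e_s$ and $e_{s'}$ is less than 1 and at most $\sqrt{p_{s'}/p_s}$. It is thus bounded away from 1 uniformly. By (7), $\operatorname{Var}(z_{s'}\mid z_s)\ge c$ whenever $s\ne s'$. Hence, for any orthant $O$ in at most $t+1$ of the other coordinates,
$$z\mapsto\mathbb P(O\mid z_s=z)\quad\text{is }Ct\text{-Lipschitz}. \tag{8}$$

Fix $s<t$ and a history through $t$ that ends in an error. It is the intersection of such an $O$ with a half-line for $z_s$, with endpoint $\theta$. The function $\varrho(z)=\varphi(z)\mathbb P(O\mid z_s=z)$ is $Ct$-Lipschitz, and its integral over the half-line is at most $p_t$. Therefore $\varrho(\theta)\le C\sqrt{tp_t}$.

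This history contributes $\pm2\varrho(\theta)/\sqrt{R_{ss}}$ to $G_{ts}$. Summing over histories gives
$$\sum_s|G_{ts}|\le C^t\sqrt{p_t/p_{t-1}}\le C^tp_t^{1/6}\to0 .$$
Let $g_t=\sum_s|\Gamma_{ts}|$. From $\Gamma=\beta G(I-\Gamma)$ we get
$$g_t\le\beta\Big(1+\max_{s<t}g_s\Big)\sum_s|G_{ts}|,$$
so $g_t\to0$. Since $|u_t-1-v_t|\le2g_t$, part 1 follows from (7).

We now improve the bound on $\varrho(\theta)$. An error at $t$ requires $z_{t-1}\le-M$, where $M=(1-2g_{t-1})/\sqrt{R_{t-1,t-1}}$. Thus $\varrho(\theta)\le\varphi(M)$ for $s=t-1$. For $s<t-1$ we have $\varrho(\theta)\le CQ(M)$, because the density of $z_s$ given $z_{t-1}$ is bounded. By part 1, this yields $g_t\le p_t^{1-o(1)}$.

All decision thresholds for $z_t$ therefore lie within $p_t^{1/2-o(1)}$ of $\theta^*=-R_{tt}^{-1/2}$. Choose a history $H$ through $t$ with $\mathbb P(H\mid z_t=\theta^*)\ge2^{-t-1}$. By (8), this conditional probability stays above $2^{-t-2}$ for $|z_t-\theta^*|\le p_t^{1/4}$. Both $(H,0)$ and $(H,1)$ then have probability at least
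$$2^{-t-3}p_t^{1/4}\varphi(|\theta^*|+1)=p_{t+1}^{1+o(1)}>\sum_{s>t+1}p_s .$$
So each has positive probability of being followed by no further error. Their difference is the unit sequence at $t+1$.

This gives all unit sequences from some stage $t_1$ on. Every history through $t_1-1$ has a continuation of positive probability, and its finitely many later errors can be subtracted. These truncated histories generate the remaining unit sequences, which proves part 2.

Part 2 implies $|x_j|\le C_j\|\sum x_se_s\|_{L^2}$ for each $j$. By (7), no $v_j$ lies in the closed span of the others. Thus $(v_s)_{s<t}$ is nondegenerate given $(v_s)_{s\ge t}$.

The event in part 3 is $\{|v_s-\Gamma_{s,-1}|<1/2\text{ for all }s\}$. For large $t$, the constraints with $s\ge t$ have positive probability by a union bound. The others have positive conditional probability. ∎

## IV. Finite-size analysis

### A. Clamping

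Let $t^*$ be the first stage with $\epsilon_t<\nu$. Fix $t_0$ large. By Proposition 1 and (5), w.h.p. $t^*>t_0$, $\epsilon_{t_0}<\epsilon_s$ for $s<t_0$, and
$$\epsilon_{t+1}\le\epsilon_t^{3/2}\le\epsilon_t/4\quad(t_0\le t<t^*),\qquad \epsilon_t\le\nu\quad(t\ge t^*). \tag{9}$$
In particular $t^*=O(\ln\ln K)$.

By Proposition 2, we can fix finitely many *basic histories* of positive probability that generate the unit sequences at stages before $t_0$. Call a user *safe* if $|u_k(s)-1|\le1/2$ for all $s\le\ln K$. For some $c_0>0$, w.h.p.:

* **(E5)** Each basic history is followed through stage $\ln K$ by at least $c_0K$ users, and at least $c_0K$ users are safe.

To see this, apply Propositions 1 and 2 through a large fixed stage $t$. Only $o(K)$ users have $|\xi_k|>1/4$, and at most $C\epsilon_sK$ have $|(Je(s))_k|>1/4$. By (9), the later stages remove a fraction at most $C\epsilon_t+o(1)$.

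Let $\Omega$ be the event that (E1)–(E5) and the statements around (9) hold.

To *clamp* a group of users is to impose prescribed histories on them through stage $t$, while all other users follow the PIC. Induction on the stage, using (2), gives two facts.

* The group has these histories in the true run if and only if its fields in the clamped run reproduce them. The two runs then agree.
* Suppose users $k_i$ are clamped to histories $H_i$. Then $r(s)$ and the other users' fields, for $s\le t$, depend on the group's codes only through the vectors $\sum_iH_is_{k_i}^\mu$, $\mu\le N$.

Given these vectors, the noise and the other codes, the group's chips are independent across $\mu$.

### B. Upper bound on the error rate

**Lemma 3.** *For all $t$ larger than a constant,*
$$\mathbb P\big(\Omega,\ t<t^*,\ \epsilon_{t+1}>\exp(-c/\epsilon_t)+\nu^2\big)\le2^{-t}.$$

*Proof.* We hide each user's code among the codes of suitable partners. On $\Omega\cap\{t<t^*\}$, (9) shows that a factor $C^t$ is at most a fixed power of $\ln(1/\epsilon_t)$.

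*Partners.* For $t_0\le j\le t$, at least $\epsilon_jK/2$ users make their last error through $t$ at stage $j$. Choose the most frequent history among them. Together with the basic histories, this gives a list $H_1,\dots,H_d$ with $d\le Ct$, where $H_d$ corresponds to $j=t$. The class of $H_d$ has at least $\alpha K$ members, and every other listed class has at least $\alpha'K$, where
$$\alpha=2^{-t-1}\epsilon_t,\qquad \alpha'=2^{-t-1}\epsilon_t^{2/3}.$$

Given a history $H$, eliminate its coordinates $t,t-1,\dots,t_0$ in turn, and express the remainder through the basic histories. This gives
$$H=\sum_j\theta_jH_j,\qquad \theta_j\in\mathbb Z,\quad \theta_d\in\{0,1\},\quad \sum_j|\theta_j|\le C2^t .$$
Choose $\ell=O(4^t)$ so that always $\sum|\theta_j|\le\sqrt\ell/2$. A *team* consists of a user $k$ with history $H$, one partner from class $H_d$, and $\ell$ partners from each other listed class, all distinct. It has $m\le C^t$ partners.

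*A hidden statistic.* Let $x_0,\dots,x_m$ be uniform signs, representing the team's chips in one interval, with $x_0$ belonging to $k$. Let $\Sigma_j$ be the sum of the signs of the partners from class $H_j$. Define
$$Y=(\theta_jx_0+\Sigma_j)_{j\le d},\qquad f(x)=x_0-\mathbb E[x_0\mid Y],\qquad f_i=\mathbb E[fx_i].$$

Compare the laws of $Y$ given $x_0=1$ and $x_0=-1$. Their last coordinates can be coupled with probability at least $1/2$. Independently, the other coordinates can be coupled with probability at least $1-\sum|\theta_j|/\sqrt\ell\ge1/2$. Hence
$$f_0\ge1-\mathbb E\big|\mathbb E[x_0\mid Y]\big|\ge1/4 .$$
The history-weighted chip sum is $\sum_jH_jY_j$, which is orthogonal to $f$. Its stage-$t$ coordinate gives, for team members $k_0=k,k_1,\dots,k_m$,
$$\sum_{i=0}^mf_i\,e_{k_i}(t)=0. \tag{10}$$

Put $Z=N^{-1/2}\sum_\mu r^\mu(t)f(s^\mu_{k_0},\dots,s^\mu_{k_m})$. Fix the users and their histories, clamp them, and condition on all $Y^\mu$, the noise and the other codes. Then $r(t)$ is fixed. Hoeffding's lemma gives
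$$\mathbb E\exp\big(NZ^2/4\|r(t)\|^2\big)\le\sqrt2 .$$

Let $M_t$ be $K^{-m-1}$ times the sum of this exponential over all possible choices of $H$ and of the list, and over all teams having those histories in the true run. There are at most $2^{(t+1)(t+2)}$ choices. By Markov's inequality, $M_t\le2^{(t+3)^2}$ except with probability $2^{-t}$.

*Averaging over partners.* Fix the true run and the user $k$. Draw the partners independently from their classes, and let $\bar s_i$ be the mean code of the class of partner $i$. The function $f$ is odd and $|f|\le2$. Taylor expansion of its multilinear extension therefore shows that its average in interval $\mu$ is
$$f_0s_k^\mu+\sum_{i\ge1}f_i\bar s_i^\mu,$$
with error at most $\sum_{i\ne i'}|\bar s_i^\mu\bar s_{i'}^\mu|$.

By (E1), a class of $xK$ users has $\|\bar s_i\|^2\le C/x$. Also $\|r(t)\|_\infty\le C\epsilon_t\sqrt N$, and only one partner comes from $H_d$. The errors therefore contribute at most
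$$Cm^2\epsilon_t/\sqrt{\alpha\alpha'}\le C^t\epsilon_t^{1/6}$$
to the average of $Z$.

In the linear terms, use $N^{-1/2}\langle s_l,r(t)\rangle=e_l(t)+(Je(t))_l$. The terms $e_l(t)$ cancel by (10). The mean of $Je(t)$ over class $H_d$, which lies in $E_t$, is $O(C^t\epsilon_t^{2/5})$ by (E2). Over any other listed class it is $O(\sqrt{\epsilon_t/\alpha'})$ by (E1).

Finally, excluding repeated users changes the average by at most $Cm^2\sqrt K/(\alpha K)\le K^{-1/3}$, since $|Z|\le C\sqrt K$. The average of $Z$ over the teams of $k$ is thus
$$f_0\,(Je(t))_k+O(C^t\epsilon_t^{1/6}).$$

*Counting.* If $|(Je(t))_k|\ge1/2$, this average has modulus at least $1/10$. By Jensen's inequality, $k$ contributes at least $\alpha^m\exp(c/\epsilon_t)/(2K)$ to $M_t$. The fraction of such users is at most
$$2^{(t+3)^2+1}\alpha^{-m}\exp(-c/\epsilon_t)\le\exp(-c/2\epsilon_t).$$
Equation (2) and (E4) complete the proof. ∎

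### C. Lower bound on the error rate

Fix $t$. Adding $w$ to a code changes its field vector, at fixed residuals, by
$$\mathcal Rw=\big(N^{-1/2}\langle w,r(s)+\sigma_0n\rangle\big)_{s=-1}^t .$$
Let $B,B'\subset\mathbb R^{t+2}$ be polyhedra determined by $n$ and $(r(s))_{s\le t}$, with $u(s)>0$ for all $u\in B'$ and $s<t$. Let $X(B)$ count the users that are error-free through $t$ and have their field vector in $B$.

Say that $B$ can be *steered into $B'$ at cost $L$* if some $w$ satisfies $\|w\|^2\le L$, $\|w\|_\infty\le L^2/\sqrt N$, and
$$B+\mathcal R(w+w')\subset B'\quad\text{whenever }\|w'\|\le1/L .$$

**Lemma 4.** *Fix $\delta\in(0,1)$. Let $K$ be large, $\max(t,L_0(\delta))\le L\le\ln K$, and $K^{-1/10}\le\pi\le1$. The following implication fails with probability at most $\pi\exp(-\sqrt L)$. If $\Omega$ holds, $X(B)\ge\pi K$, and $B$ can be steered into $B'$ at cost $L$, then*
$$X(B')+L>y_0:=K\pi^{10/\delta}\exp\big(-(1+\delta)L/2\big).$$

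*Proof.* Choose $m=\lceil L^{3/4}\rceil$ distinct users at random. Call the first one $k$ and the others partners. Clamp all of them to the error-free history. Condition on their mean code $\bar s$, the noise and the other codes. Select $w$ measurably from the clamped run, taking $w=0$ if steering is impossible.

Obtain $\bar w$ by setting $w^\mu$ to zero wherever $|\bar s^\mu|>\delta/4$. By the inequalities of Hoeffding and Chebyshev, there are at most $2NL^{-8}$ such intervals, except with probability $L^8/N$. In that case $\|w-\bar w\|\le1/(2L)$.

We now modify the codes, independently in each interval. If $s_k^\mu$ and $\bar w^\mu$ have opposite signs, then with probability
$$|\bar w^\mu|/(1-\bar s^\mu\operatorname{sgn}\bar w^\mu)$$
we exchange $s_k^\mu$ with the chip of a uniformly chosen partner having the other sign. This preserves $\bar s$. The law $\mathbb P'$ of the new system has density
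$$\Lambda=\prod_\mu\Big(1+\frac{\bar w^\mu(s_k^\mu-\bar s^\mu)}{1-(\bar s^\mu)^2}\Big).$$

Put $q=1+\delta/4$ and $q'=q/(q-1)\le5/\delta$. Expanding each factor to second order gives $\|\Lambda\|_q^{q'}\le\exp((1+\delta/2)L/2)$.

Let $\mathcal F$ be the event that $k$ is counted by $X(B')$ and $X(B')\le y_0$. Since $k$ is uniform, $\mathbb P(\mathcal F)\le y_0/K$. By Hölder's inequality,
$$\mathbb P'(\mathcal F)^{q'}\le\pi^{10/\delta}\exp(-\delta L/4). \tag{11}$$

Suppose the implication fails with probability greater than $\pi\exp(-\sqrt L)$. Then, with probability at least $\pi^2\exp(-Cm)$, it fails, $k$ is counted by $X(B)$, and all partners are safe.

Under the conditioning in the first paragraph, the change of code has mean $\bar w$ for $k$ and $-\bar w/(m-1)$ for each partner. Its coordinates are independent, with variances at most $2L^2/\sqrt N$. Project the $m$ fluctuations onto the span of the $t+2$ vectors $r(s)+\sigma_0n$. By Markov's inequality, all projections have norm at most $1/(2L)$, except with probability $K^{-2/5}$.

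Outside the exceptional events, the new field vector of $k$ lies in $B'$. The partners' fields move by at most $CL^{-1/4}<1/2$. Hence the whole group still reproduces its histories, and all other fields are unchanged. So $X(B')$ increases by at most $m\le L$, and $\mathcal F$ holds in the new system.

It follows that $\mathbb P'(\mathcal F)\ge\frac12\pi^2\exp(-Cm)$. This contradicts (11) for $L\ge L_0(\delta)$. ∎

**Proposition 5.** *W.h.p., $|t^*-\log^*K|\le C$.*

*Proof.* Let $t$ be large and $1/\ln\ln K\le x\le1/t$. On $\Omega\cap\{\epsilon_t\ge x\}$, put
$$\psi=\sqrt N\Big(-\frac{1_{E_t}}{|E_t|}+\sum_{s<t}\frac{1_{E_s\setminus E_t}}{|E_s\setminus E_t|}\Big).$$
Then $\langle\psi,e(t)\rangle=-2\sqrt N$, and $\langle\psi,e(s)\rangle\ge0$ for $s<t$. By (9), $\|\psi\|^2\le C/x$.

Take $w$ with $A^\top w=\psi$ from (E3). Its effect on the noise term is $O(\sigma_0\|w\|)=o(1)$. It therefore steers $[1/2,3/2]^{t+2}$ into
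$$\{u:\ u(t)<0,\ u(s)>0\text{ for }s<t\}$$
at cost $C/x$. Lemma 4, with $\pi=c_0$ and $\delta=1/2$, gives
$$\mathbb P\big(\Omega,\ \epsilon_t\ge x,\ \epsilon_{t+1}<\exp(-C/x)\big)\le\exp(-\sqrt t). \tag{12}$$

Define $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=\exp\operatorname{tow}(j)$. Once the towers are large, each of the bounds
$$\operatorname{tow}(t+C_1)^{-1/2}<x_t<\operatorname{tow}(t-C_1)^{-2} \tag{13}$$
is propagated by the corresponding side of $\exp(-C/x_t)\le x_{t+1}\le2\exp(-c/x_t)$. By Proposition 2, there is a $C_1$ such that $p_t$ satisfies (13) for all large $t$. By Proposition 1, so does $\epsilon_{t'}$ w.h.p., for any large fixed $t'$.

Starting from $t'$, Lemma 3 propagates the upper bound through stage $t^*-1$. Equation (12) propagates the lower bound while $\operatorname{tow}(t+C_1)\le\ln\ln K$. The total failure probability is at most
$$o(1)+\sum_{t\ge t'}\big(2^{-t}+\exp(-\sqrt t)\big).$$
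Since $C_1$ does not depend on $t'$, we may let $t'\to\infty$. ∎

### D. Above the threshold

We shall use the law of $\xi_k$ given $A$ and the other entries of $\xi$. It is Gaussian. By (E1), its standard deviation $\varsigma$ lies between $c\sigma_0$ and $\sigma_0$.

**Proposition 6.** *If $a>1/2$, then w.h.p. $\hat b(t^*+C)$ is a fixed point and equals the maximum-likelihood decision.*

*Proof.* Choose $\theta,\eta\in(0,1/8)$ with $(1-3\theta)^2a>1/2+\eta$, and put $n_i=K^{1/2-(i+1)\eta/2}$. Let $\Phi$ be the PIC map, and let $\mathcal X$ be the set of decisions with at most $n_0$ errors.

W.h.p. at most $n_0/2$ users have $\xi_k\le-1+\theta$. By (3), a bounded number of stages takes any decision with at most $\nu K$ errors into $\mathcal X$. For $x\in\mathcal X$, (E2) gives $\|J(\mathbf 1-x)\|_\infty<\theta$. Hence $\Phi(\mathcal X)\subset\mathcal X$.

Let $U(i)$ be the field generated by $\Phi^i(\mathbf 1)$. We claim that, for fixed $i$ and $0<\rho\le\theta$,
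$$\mathbb P\big(|U_k(i)|\le\rho,\ |U_k(i)-1-\xi_k|\le\theta\ \big|\ A\big)\le C2^i\rho\,K^{-1/2-\eta}. \tag{14}$$
The event is empty if $\sigma_0=0$. Otherwise, clamp $k$ to each of its $2^i$ possible histories in this run. The interference then does not depend on $\xi_k$. So the event confines $\xi_k$ to $2^i$ intervals of length $2\rho$, all below $-1+2\theta$.

The conditional density at any point is at most $C/\varsigma$ times the mass within distance $\varsigma$ of that point. Its supremum below $-1+2\theta$ therefore has expectation at most
$$C\sigma_0^{-1}Q\big((1-3\theta)/\sigma_0\big)\le CK^{-1/2-\eta}.$$
This proves (14).

Suppose every $\Phi^i(x)$ with $x\in\mathcal X$ differs from $\Phi^i(\mathbf 1)$ in at most $n_i$ places. At the next stage they can differ only where $|U_k(i)|\le Cn_i\sqrt{\ln K/K}$. By (14) and Markov's inequality, w.h.p. there are at most $n_{i+1}$ such users.

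After boundedly many steps $n_i<1$, so $\Phi^i$ takes a single value $z$ on $\mathcal X$. Since $\Phi(\mathcal X)\subset\mathcal X$, this value is a fixed point.

A maximum-likelihood decision $x$ satisfies $\|A(\mathbf 1-x)\|\le2\sigma_0\|n\|$, so it has $o(K)$ errors. Optimality under single flips makes it a fixed point of $\Phi$: ties have probability zero if $\sigma_0>0$, and $x=\mathbf 1$ if $\sigma_0=0$. By (3) and (E4), it then has at most $2\nu^2K$ errors. Hence $x=z$. ∎

### E. Below the threshold

**Proposition 7.** *Let $0<a<1/2$ and $0<\gamma<1-2a$. There is $c_1>0$ such that, w.h.p., the decisions $\hat b(t)$, $0\le t\le c_1\ln K$, are pairwise at Hamming distance at least $K^\gamma$.*

*Proof.* Through stage $t^*$, the claim follows from Proposition 1 and (9). Suppose it holds through some $t\in[t^*,c_1\ln K]$. We show that at least $K^\gamma$ users make their first error at stage $t+1$.

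We fix a small $\delta$, and then take $c_1$ small in terms of $\delta$. The constants $C$ do not depend on either. For $s<t$, put
$$d_s=e(s)-e(t),\qquad \kappa_s=\|r(s)-r(t)\|/\sqrt N .$$
By (E1) and the induction hypothesis, $\kappa_s\ge\rho:=cK^{(\gamma-1)/2}$.

*A large starting set.* We have $\sum_k(u_k(s)-u_k(t))^2=\|Jd_s\|^2\le CK\kappa_s^2$. Also, all but $o(K)$ users have $|u_k(t)-1|\le\delta$. Hence half of the safe users have their field vector in a set
$$B_\ell=\{u:\ |u(t)-1|\le\delta,\ |u(s)-u(t)|\le\ell_s\kappa_s\text{ for }s<t\}$$
with nonnegative integers $\ell_s$ satisfying $\sum\ell_s^2\le Ct$. For a suitable $\pi=C^{-t}$, there are at most $1/\pi$ such vectors $\ell$, and one of them has $X(B_\ell)\ge\pi K$.

*Steering.* We steer $B_\ell$ into
$$B'=\{u:\ 0<u(t)<6\delta,\ u(s)\ge u(t)+\kappa_s\text{ for }s<t\}$$
at cost $L=\sigma_0^{-2}$. We use
$$w=w_1-\tau n/\sqrt N,\qquad \tau=(1-3\delta)/\sigma_0 .$$
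The second term lowers $u(t)$, and $w_1$ will order the fields.

The second term changes $(u(s)-u(t))/\kappa_s$ by $-\tau\chi_s$, where
$$\chi_s=\langle n,Ad_s\rangle/(\sqrt N\|Ad_s\|).$$
For fixed $s$, Proposition 1 gives $\chi_s=o(1)$. For every $s$, (E4) and the Cauchy–Schwarz inequality give $\chi_s^2\le C\sqrt{\epsilon_s+\nu}$. By (9), w.h.p. $\sum_s\chi_s^2=o(1)$, uniformly in $t$.

Put $\ell_s'=\ell_s+\tau|\chi_s|+2$. All the vectors $d_s$ are nonpositive on $E_t$ and nonnegative elsewhere. Give $\psi$ these signs and the moduli
$$|\psi_k|=\|A\|\max_s\ell_s'|d_{s,k}|/\|d_s\| .$$
Then $\langle\psi,d_s\rangle\ge\ell_s'\|Ad_s\|$ and $\|\psi\|^2\le C\sum\ell_s'^2\le Ct+o(\tau^2)$. By (E3), there is $w_1$ with $A^\top w_1=\psi$ and $\sqrt N\|w_1\|_\infty\le\delta/\sigma_0$.

The vector $w$ obeys the required norm bounds. After the shift, every $(u(s)-u(t))/\kappa_s$ is at least $2-1/L$. Since $\|r(t)\|^2\le C\nu N$, the new $u(t)$ is within $2\delta+o(1)$ of $3\delta$. Steering is therefore possible.

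Apply Lemma 4, with a union bound over $\ell$ and $t$. The failure probability is at most $\ln K\exp(-\sqrt L)=o(1)$, and we obtain
$$X(B')\ge K^{1-a-2\delta}. \tag{15}$$

*Crossing zero.* Call $k$ *poised* if:

* it is error-free through $t$, and $0<u_k(t)<6\delta$;
* $u_k(s)\ge u_k(t)+\rho$ for all $s<t$;
* $\xi_k$ is within $2\sigma_0\sqrt{\ln K}=O(1)$ of its conditional mean.

The last condition holds for all users w.h.p. So the number $M$ of poised users obeys the bound (15).

Condition on $A$ satisfying (E1) and on the other entries of $\xi$, and clamp $k$ to the error-free history. Varying $\xi_k$ moves all its fields equally. If $k$ can be poised, then every value of $\xi_k$ with $u_k(t)\in(-\rho,0)$ gives it a first error at $t+1$. In that case the conditional density varies by at most a factor $K^{C\delta}$ over $-\rho<u_k(t)<6\delta$. Thus, conditionally,
$$\mathbb P(\text{first error at }t+1)\ge\rho K^{-C\delta}\,\mathbb P(\text{poised}).$$

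Let $Y$ be the number of first errors at $t+1$. On both events, the other users' decisions are those of the clamped run. Dividing by one plus their number of first errors, and summing over $k$, gives
$$\rho K^{-C\delta}\,\mathbb E\Big[\frac M{Y+1}\,\Big|\,A\Big]\le\mathbb P(Y\ge1\mid A)\le1 .$$
By Markov's inequality, except with probability $K^{-\delta}$,
$$Y+1\ge K^{1/2-a+\gamma/2-C\delta}.$$
The exponent exceeds $\gamma$ for small $\delta$. A union bound over $t$ completes the induction. ∎

## V. Results and discussion

The decisions through stage $t^*$ are w.h.p. distinct, by Proposition 1 and (9). Hence $T\ge t^*$, and Propositions 5–7 give the main result.

**Theorem.** *Assume (1), and let $\beta<1$ be convergent, for example $\beta\le1/20$.*

1. *If $a>1/2$, there is $C=C(\beta,a)$ such that, w.h.p.,*
$$|T-\log^*K|\le C,$$
*and $\hat b(T)$ is a fixed point equal to the maximum-likelihood decision.*
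2. *If $0<a<1/2$ and $0<\gamma<1-2a$, there is $c=c(\beta,a,\gamma)>0$ such that, w.h.p.,*
$$T\ge c\ln K,$$
*and any two decisions up to stage $c\ln K$ differ in at least $K^\gamma$ bits.*

The value $1/2$ has a simple interpretation. One changed decision moves the other fields by about $K^{-1/2}$. About $K^{1/2-a}$ users have fields that close to zero. A change therefore dies out for $a>1/2$ and causes further changes for $a<1/2$.

This differs from the error-free limit $a=1$, where the single-user error count $KQ(1/\sigma_0)=K^{1-a+o(1)}$ drops below one. For $1/2<a<1$, every detector makes many errors on average. The PIC nevertheless solves the maximum-likelihood problem exactly, in $O(K^2\log^*K)$ operations.

The effective process (6) does not depend on $a$. Proposition 5 also holds on both sides of the threshold. The two regimes separate only after the error rate has become polynomially small in $K$.

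The theorem leaves three questions open.

* It does not cover $a=1/2$.
* For $a<1/2$, it does not determine the true order of $T$, or whether the final orbit is a fixed point or a two-cycle.
* The simulations in [4] suggest that loads near $0.5$ are convergent, but we have verified this hypothesis only for $\beta\le1/20$.

## VI. Conclusions

At convergent loads below one, the settling time of the hard-decision PIC with binary spreading has a sharp threshold at $E_b/N_0\sim\frac12\ln K$. Above it, the PIC reaches the maximum-likelihood decision in $\log^*K+O(1)$ stages. At $E_b/N_0\sim a\ln K$ with $0<a<1/2$, new users keep falling into error for at least a constant multiple of $\ln K$ stages.

## Appendix: Proof of Proposition 1

We use the state evolution theorem for rectangular matrices with independent entries [14], in the following special case. Start from $e(-1)=\mathbf 1$ and iterate
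$$z(t)=Ae(t)-\sum_{s<t}\alpha_{ts}r(s),\qquad v(t)=A^\top r(t)-\sum_{s\le t}\alpha'_{ts}e(s).$$
Here $r(t)$ and $e(t+1)$ are coordinatewise Lipschitz functions of $(z(s))_{s\le t}$ and $(v(s))_{s\le t}$, respectively. Define centred Gaussian processes by
$$\mathbb Ez_sz_t=\beta\,\mathbb Ee_se_t,\qquad \mathbb Ev_sv_t=\mathbb Er_sr_t,$$
and take $\alpha_{ts}=\beta\,\mathbb E\,\partial e_t/\partial v_s$ and $\alpha'_{ts}=\mathbb E\,\partial r_t/\partial z_s$. If the covariances are nonsingular, the empirical laws of finitely many iterates converge to these processes in quadratic Wasserstein distance.

First consider the noiseless PIC with $\operatorname{sgn}u$ replaced by $\max(-1,\min(1,u/\lambda))$. Its effective covariances are nonsingular by the argument of Sec. III A. We have $\alpha=-\beta G$. Choosing $r=(I+\beta G)^{-1}z$ gives $r(t)=Ae(t)$ and $\alpha'=I-\Gamma$. By (2),
$$u(t)=\mathbf 1+v(t)-\sum_{s<t}\Gamma_{ts}e(s).$$
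This proves the limit statements for the smoothed system, which we mark by a superscript $\lambda$.

As $\lambda\to0$, its effective process converges to (6), by induction on $t$. Indeed, $u_t\ne0$ almost surely, so the decisions converge. The formulas for $D$ and $G$ then pass to the limit because $R$ is nonsingular.

Finally, for $x\ge\lambda$,
$$\|\hat b(t+1)-\hat b^\lambda(t+1)\|^2\le4\,\#\{k:|u_k^\lambda(t)|\le2x\}+4x^{-2}\|u(t)-u^\lambda(t)\|^2,$$
while
$$\|u(t)-u^\lambda(t)\|\le\|\xi\|+\|J\|\,\|\hat b(t)-\hat b^\lambda(t)\| .$$
Let $K\to\infty$, then $\lambda\to0$, then $x\to0$. By induction, the distances between the two systems, divided by $\sqrt K$, tend to zero. This gives the first two assertions. The last follows because $r^\lambda(s)$ is independent of $n$. ∎

## References

[1] M. K. Varanasi and B. Aazhang, IEEE Trans. Commun. **38**, 509 (1990).

[2] E. Goles and J. Olivos, Discrete Math. **30**, 187 (1980).

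[3] T. Tanaka and M. Okada, IEEE Trans. Inf. Theory **51**, 700 (2005).

[4] K. Mimura and M. Okada, *Generating functional analysis of CDMA detection dynamics*, arXiv:cond-mat/0507440.

[5] K. Mimura and M. Okada, *Generating functional analysis for iterative CDMA multiuser detectors*, arXiv:1103.1439.

[6] J. Komlós and R. Paturi, Neural Networks **1**, 239 (1988).

[7] D. Papailiopoulos, *Polynomial-time MIMO detection at the maximum-likelihood threshold*, arXiv:2609.19405.

[8] B. Hajek, Y. Wu and J. Xu, *Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^\ast|V|)$ time*, arXiv:1510.02786.

[9] Y. Kanoria and A. Montanari, Ann. Appl. Probab. **21**, 1694 (2011).

[10] N. C. Wormald, *Models of random regular graphs*, in *Surveys in Combinatorics* (Cambridge University Press, 1999).

[11] Z. D. Bai and Y. Q. Yin, Ann. Probab. **21**, 1275 (1993).

[12] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, arXiv:1011.3027.

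[13] S. Artstein-Avidan, O. Friedland, V. Milman and S. Sodin, *Polynomial bounds for large Bernoulli sections of $\ell_1^N$*, Israel J. Math. **156**, 141 (2006).

[14] T. Wang, X. Zhong and Z. Fan, *Universality of approximate message passing algorithms and tensor networks*, Ann. Appl. Probab. **34** (2024), arXiv:2206.13037.
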